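\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\mathbf e}

\title{\bf A Frequency Criterion for the Local Rapid Stabilization of a Kuramoto--Sivashinsky Equation at Critical Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Coron and L\"u proved that a Kuramoto--Sivashinsky equation with one boundary control, acting on the curvature, is locally rapidly stabilizable when the anti-diffusion coefficient $\lambda$ avoids a critical set. We treat the critical values, with the same control. We give an explicit sign condition which is necessary and sufficient for local rapid stabilization with a square-root estimate in the uncontrollable directions. The square root cannot be improved, and the feedback is continuous and periodic in time. The same condition characterizes local null controllability, in large time, with square-root cost. It holds at infinitely many critical values, the first being $13\pi^2$. On the other hand, for $\lambda=(1+k^2)\pi^2$, $k=2,3,\dots$, no feedback acting through this control makes the origin stable.
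\end{abstract}

\noindent{\bf Mathematics Subject Classification.} 93D15, 93B05, 35K55.

\medskip
\noindent{\bf Key Words.} Kuramoto--Sivashinsky equation, rapid stabilization, critical parameters, power series expansion, quadratic obstruction.

\section{Introduction}

We study the Kuramoto--Sivashinsky (K-S) control system
\begin{equation}\label{ks}
\left\{\begin{array}{ll}
v_t+v_{xxxx}+\lambda v_{xx}+vv_x=0, & t>0,\ x\in(0,1),\\
v(t,0)=v(t,1)=0, & t>0,\\
v_{xx}(t,0)=f(t),\quad v_{xx}(t,1)=0, & t>0,\\
v(0,\cdot)=v^0.
\end{array}\right.
\end{equation}
Here $\lambda>0$, $v^0\in L^2(0,1)$, and the only control is the real function $f\in L^2_{\rm loc}([0,\infty))$. Solutions are taken in $C^0([0,T];L^2)\cap L^2(0,T;H^2\cap H^1_0)$ for every $T>0$. Given $v^0$ and $f$, there is exactly one (Appendix~\ref{appA}).

The K-S equation models flame fronts and thin liquid films. Its zero solution is unstable for $\lambda>\pi^2$, and its stabilization from the boundary has been studied since the work of Liu and Krsti\'c \cite{LK} on $\lambda<4\pi^2$. In \cite{C10}, Cerpa found, for clamped boundary conditions, that a single control fails to control the linearized equation at certain critical values of $\lambda$. For \eqref{ks} the critical set is
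\[
\cN=\{(j^2+k^2)\pi^2:\ j,k\in\Z,\ 1\le j<k\}.
\]

In \cite{CL}, Coron and L\"u used a Fredholm transform to prove the following. If $\lambda\notin\cN$, then for every $\nu>0$ there is a linear feedback such that $|v(t)|_{L^2}\le Ce^{-\nu t}|v^0|_{L^2}$ for all small $v^0$. Their method has since been made quantitative \cite{GHMXZ} and related to Gramians \cite{MK}.

In \cite{BKS}, Bhan, Krstic and Shi removed the condition $\lambda\notin\cN$, and allowed $\lambda$ to depend on $x$, by using $v(t,0)$ as a second control. They also showed that, for $\lambda\in\cN$, the \emph{linearized} equation needs this second control.

Local null controllability with one boundary control is proved for related K-S systems in \cite{T,HM}, again for noncritical coefficients. In \cite[Remark 1.3]{HM}, Hern\'andez-Santamar\'ia and Majumdar ask, for their multi-dimensional model, whether the nonlinear equation can be null controllable at critical values.

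In this paper we keep the system \eqref{ks} unchanged and allow $\lambda\in\cN$. Put
\[
\cR(\lambda)=\{(j,k)\in\Z^2:\ 1\le j<k,\ (j^2+k^2)\pi^2=\lambda\},\qquad
\Psi_{jk}(x)=\frac{\sin j\pi x}{j}-\frac{\sin k\pi x}{k}.
\]
For $(j,k)\in\cR(\lambda)$, the function $\Psi_{jk}$ is an unstable and uncontrollable mode of the linearized system. Let $\Pi$ be the orthogonal projection onto the span of these modes, and set
\[
[v]=|v|_{L^2}+|\Pi v|_{L^2}^{1/2}.
\]
For $\omega\in\R$, define
\begin{equation}\label{Q}
Q_{jk}(\omega)=\int_0^\pi\bigg|\sum_{n\ge1}\frac{n\sin nx}{n^4-(j^2+k^2)n^2+\frac12j^2k^2+i\omega}\bigg|^2(\cos jx-\cos kx)\,dx .
\end{equation}
No denominator vanishes. Otherwise $(2n^2-j^2-k^2)^2=j^4+k^4$, whereas by Fermat's theorem a sum of two positive fourth powers is never a square. We call $\lambda$ \emph{admissible} if
\begin{equation}\label{adm}
\text{for every $(j,k)\in\cR(\lambda)$, the function $Q_{jk}$ takes a negative value.}
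\end{equation}
If $\lambda\notin\cN$, then $\lambda$ is admissible and $[v]=|v|_{L^2}$. Our main result is the following.

\begin{theorem}\label{th1}
For $\lambda>0$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\lambda$ is admissible.
\item[(b)] There is $T>0$ such that, for every $\nu>0$, there are $r,C>0$ and a continuous map $F:\R\times L^2(0,1)\to\R$, $T$-periodic in time and with $|F(t,v)|\le C[v]$, having the following property. For every initial time $t_0$ and every initial state, system \eqref{ks} with $f(t)=F(t,v(t))$ has a unique solution on $[t_0,\infty)$. If $|v(t_0)|_{L^2}\le r$, then
\begin{equation}\label{decay}
[v(t)]\le Ce^{-\nu(t-t_0)}[v(t_0)]\qquad\text{for all }t\ge t_0 .
\end{equation}
\item[(c)] There are $T,r,C>0$ such that, whenever $|v^0|_{L^2}\le r$, some $f\in L^2(0,T)$ gives $v(T)=0$ and $|f|_{L^2(0,T)}+\max_{[0,T]}|v|_{L^2}\le C[v^0]$.
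\item[(d)] There are $\theta>1/3$ and $r,C>0$ such that, whenever $|v^0|_{L^2}\le r$, some control gives $\sup_{t\ge0}|v(t)|_{L^2}\le C|v^0|_{L^2}^{\theta}$.
\end{enumerate}
\end{theorem}

The next theorem contains the obstructions. It assumes no bound on the control.

\begin{theorem}\label{th2}
Let $\lambda_0\in\cN$ and $(j,k)\in\cR(\lambda_0)$. There are $\e_0,T_*,C>0$ with the following property. Let $v$ solve \eqref{ks} on $[0,\infty)$, with any control and with $v^0=\delta\Psi_{jk}$, $\delta>0$. Assume that $\e:=\sup_{t\ge0}|v(t)|_{L^2}\le\e_0$.
\begin{enumerate}
\item[(i)] If $\lambda=\lambda_0$, then $\delta\le C\e^2$, and $v(t)\ne0$ for $t\le T_*$.
\item[(ii)] If $\lambda=\lambda_0$ and $Q_{jk}\ge0$ on $\R$, then $\delta\le C\e^3$.
\item[(iii)] If $|\lambda-\lambda_0|\le\e_0$ and $Q_{jk}>0$ on $\R$, then $\delta\le C(\lambda-\lambda_0)^2$.
\end{enumerate}
In particular, if $Q_{jk}>0$ on $\R$ and $\lambda=\lambda_0$, every solution starting from $\delta\Psi_{jk}$, $\delta>0$, leaves the ball of radius $\e_0$. No feedback then makes the origin Lyapunov stable.
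\end{theorem}

Both behaviours occur infinitely often.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[(i)] For every integer $k\ge2$, $Q_{1k}>0$ on $\R$. Hence \eqref{ks} is not stabilizable for $\lambda=(1+k^2)\pi^2$.
\item[(ii)] The critical values $13\pi^2$ and $20\pi^2$ are admissible. So is $5h^2\pi^2$ for all $h$ in a set of relative density $1/2$ among the primes $h\equiv3\pmod 4$.
\end{enumerate}
\end{theorem}

Thus, among the first five critical values $\lambda/\pi^2=5,10,13,17,20$, the system is stabilizable exactly for $13$ and $20$.

\begin{remark}
For $\lambda\notin\cN$, estimate \eqref{decay} is the one in \cite{CL}, where it is obtained with a stationary linear feedback. The new part of Theorem~\ref{th1} is the case $\lambda\in\cN$. In that case Theorem~\ref{th2}(i) shows that the exponent $1/2$ in $[v]$ is optimal and that the time in (c) cannot be arbitrarily small.
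\end{remark}

\begin{remark}
We do not know whether some $Q_{jk}$ is nonnegative and has a zero. If so, Theorem~\ref{th2} would not exclude stabilization with an estimate weaker than (d). We also leave open whether a stationary feedback can be used at admissible critical values, and whether, at the other critical values, small states can be driven to zero along trajectories which are not small.
\end{remark}

The positive results use the power series expansion method, introduced for the Korteweg--de Vries equation by Coron and Cr\'epeau \cite{CC} and developed in \cite{C07,CeCr}. For that equation, Coron, Rivas and Xiang \cite{CRX} obtained exponential stabilization by a periodic feedback, with a square root on the uncontrollable component. Their lost modes rotate, so one can change the sign of the quadratic effect by waiting. Our lost modes are real and unstable, and the sign has to come from the choice of a frequency. High frequencies always give the positive sign, and \eqref{adm} asks for a frequency giving the other one. To turn controls into a feedback, we recover their amplitude from the current state, an idea which goes back to Coron \cite{Co95}.

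Quadratic obstructions for parabolic equations are due to Marbach \cite{M} and to Beauchard and Marbach \cite{BM}. Their description by a Fourier multiplier in time appears in \cite{BM,CKN}. Nguyen and Tran \cite{NT} used such a multiplier, on a shifted line as here, to obtain an obstruction in every finite time for a Burgers system. We work on the whole half-line $t>0$ and bound the remainders by the state alone.

Section~\ref{s2} studies the quadratic term. Sections~\ref{s3} and~\ref{s4} show that (a) implies (b) and (c). Section~\ref{s5} proves Theorem~\ref{th2} and completes the proof of Theorem~\ref{th1}. Section~\ref{s6} proves Theorem~\ref{th3}. The appendices deal with well-posedness and with the linear system.

\section{The quadratic term in the uncontrollable directions}\label{s2}

Write $v(t,x)=\pi^3u(\pi^4t,\pi x)$ and $\Lambda=\lambda/\pi^2$. Then $u$ solves the K-S equation on $(0,\pi)$ with coefficient $\Lambda$. From now on $f$ denotes $-\frac2\pi u_{xx}(t,0)$. Let $H=L^2(0,\pi)$, with norm $|\cdot|$ and scalar product $(\cdot,\cdot)$, and let $V=H^2\cap H_0^1(0,\pi)$. Define $A:V\to V'$, $b\in V'$ and $B:H\to V'$ by
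\[
A\sin nx=\mu_n\sin nx,\quad \mu_n=\Lambda n^2-n^4,\quad
\langle b,\varphi\rangle=\frac\pi2\varphi'(0),\quad
\langle B(u),\varphi\rangle=\frac12\int_0^\pi u^2\varphi'\,dx .
\]
System \eqref{ks} becomes
\begin{equation}\label{abs}
\dot u=Au+fb+B(u).
\end{equation}
In terms of the expansion $u=\sum_{n\ge1}u_n\sin nx$, it reads
\begin{equation}\label{modes}
\dot u_n=\mu_nu_n+nf+\frac n\pi\int_0^\pi u^2\cos nx\,dx .
\end{equation}

For $n\ne n'$, one has $\mu_n=\mu_{n'}$ exactly when $n^2+n'^2=\Lambda$. List $\cR(\lambda)$ as $(j_l,k_l)$, $1\le l\le d$, so that the double eigenvalues $\kappa_l=j_l^2k_l^2$ satisfy $0<\kappa_1<\dots<\kappa_d$. The case $d=0$ is allowed. Put $\kappa={\rm diag}(\kappa_l)$, $Q_l=Q_{j_lk_l}$ and
\[
\psi_l=\frac{\sin j_lx}{j_l}-\frac{\sin k_lx}{k_l},\qquad
m_l=(u,\psi_l),\qquad q_l(u)=\frac12\int_0^\pi u^2\psi_l'\,dx .
\]
Let $P$ be the orthogonal projection onto $H_c=\{\psi_1,\dots,\psi_d\}^\perp$. It extends to $V'$, and $Pb=b$. We identify $u$ with $(w,m)\in H_c\times\R^d$ through $w=Pu$ and $u=w+Em$, where $Em=\sum_l m_l\psi_l/|\psi_l|^2$. Then \eqref{abs} splits as
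\begin{equation}\label{split}
\dot w=Aw+fb+PB(u),\qquad \dot m=\kappa m+q(u).
\end{equation}
We set $\rho(u)=(|w|^2+|m|)^{1/2}$. One always has $\rho(u)\le C[v]$, and the two quantities are comparable on bounded sets.

The space $H_c$ has an orthonormal basis $(\phi_n)$ of eigenfunctions of $A$. Up to normalization, it consists of the sines belonging to simple eigenvalues and of the functions $j_l\sin j_lx+k_l\sin k_lx$. The corresponding eigenvalues $\beta_n$ can be ordered so that
\begin{equation}\label{basis}
\inf_n(\beta_n-\beta_{n+1})>0,\qquad \beta_n\sim-n^4,\qquad\text{and}\qquad \langle b,\phi_n\rangle\ge1 .
\end{equation}

For complex $s\notin\{\mu_n\}$, let $\Phi_s=\sum_{n\ge1}n(s-\mu_n)^{-1}\sin nx$. For $s=\kappa_l/2+i\omega$ we have
\begin{equation}\label{res}
|s-\mu_n|\ge c(n^4+|\omega|),\qquad Q_l(\omega)=\int_0^\pi|\Phi_s(x)|^2\psi_l'(x)\,dx .
\end{equation}
Thus $Q_l$ is even, continuous and bounded. Factor $s-\mu_n=(n^2+\alpha_1^2)(n^2+\alpha_2^2)$. When $\alpha_1^2\ne\alpha_2^2$, partial fractions and the sine series of $\sinh\alpha(\pi-x)$ give
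\begin{equation}\label{closed}
\Phi_s(x)=\frac{\pi}{2(\alpha_2^2-\alpha_1^2)}
\left[\frac{\sinh\alpha_1(\pi-x)}{\sinh\alpha_1\pi}-\frac{\sinh\alpha_2(\pi-x)}{\sinh\alpha_2\pi}\right].
\end{equation}

\begin{lemma}\label{high}
The function $S_l(\omega)=Q_l(\omega)/|x\Phi_{\kappa_l/2+i\omega}|^2$ is continuous and bounded. It tends to $(k_l^2-j_l^2)/2>0$ as $|\omega|\to\infty$.
\end{lemma}

\begin{proof}
Continuity follows from \eqref{res}, and $S_l$ is even. Since $\psi_l'(x)=\frac12(k_l^2-j_l^2)x^2+O(x^4)$, it suffices to show that $|x^2\Phi_s|/|x\Phi_s|\to0$ as $\omega\to+\infty$. We may take $\alpha_1\sim\omega^{1/4}e^{-i\pi/8}$ and $\alpha_2\sim\omega^{1/4}e^{3i\pi/8}$. In the variable $\xi=\omega^{1/4}x$, the bracket in \eqref{closed} is bounded by $Ce^{-c\xi}$. It converges pointwise to the nonzero function $\exp(-e^{-i\pi/8}\xi)-\exp(-e^{3i\pi/8}\xi)$. By dominated convergence, $|x^2\Phi_s|/|x\Phi_s|=O(\omega^{-1/4})$.
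\end{proof}

For a real $f\in L^2(\R)$ with compact support, let $y_f$ be the solution of $\dot y=Ay+fb$ which vanishes near $-\infty$. It takes values in $H_c$. We call $f$ a \emph{loop} if $y_f$ also vanishes near $+\infty$. Since $e^{tA}$ is injective, $y_f$ is then supported in every interval containing the support of $f$. The \emph{gain} of a loop is
\[
\Gamma(f)=\int_\R e^{-\kappa t}q(y_f(t))\,dt\in\R^d .
\]
It satisfies
\begin{equation}\label{rules}
\Gamma(af)=a^2\Gamma(f),\qquad \Gamma(f(\cdot-\tau))=e^{-\kappa\tau}\Gamma(f),
\end{equation}
and it is additive on loops supported in disjoint intervals. Write $\hat f(s)=\int e^{-st}f(t)\,dt$. For a loop, $\hat y_f(s)=\hat f(s)\Phi_s$, so Plancherel's theorem gives
\begin{equation}\label{planch}
\Gamma_l(f)=\frac1{4\pi}\int_\R|\hat f(\kappa_l/2+i\omega)|^2Q_l(\omega)\,d\omega .
\end{equation}
Let $(\be_l)$ be the standard basis of $\R^d$.

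\begin{proposition}\label{loops}
If $\lambda$ is admissible, there are $T_0>0$ and loops $f_l^\pm$, supported in $[0,T_0]$, such that $\Gamma(f_l^\pm)=\pm\be_l$ for $1\le l\le d$.
\end{proposition}

\begin{proof}
\textbf{Step 1: each $\Gamma_l$ takes both signs.}
Take $f_0=1$ on $[-1,0]$, and on $[0,1]$ take the control of Lemma~\ref{lin} with $g=0$. This is a nonzero loop, so the entire function $\hat f_0$ has isolated zeros. Fix $l$ and a sign. By \eqref{adm} and Lemma~\ref{high}, there is $\omega_0>0$ such that $Q_l(\omega_0)$ has this sign and $\hat f_0(\kappa_l/2+i\omega_0)\ne0$. Let
\[
\theta_R(t)=R^{-1/2}e^{\kappa_lt/2}\cos(\omega_0t)\,\mathbf 1_{[0,R]}(t).
\]
Then $f_0*\theta_R$ is a loop. As $R\to\infty$, the measure $|\hat\theta_R(\kappa_l/2+i\omega)|^2d\omega$ tends to $\frac\pi2(\delta_{\omega_0}+\delta_{-\omega_0})$ against bounded continuous functions. By \eqref{planch},
\[
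\Gamma_l(f_0*\theta_R)\to\tfrac14|\hat f_0(\kappa_l/2+i\omega_0)|^2Q_l(\omega_0).
\]

\textbf{Step 2: every vector is a gain.}
Translate the $2d$ loops of Step 1 into disjoint subintervals of some interval $(0,L)$, and let $\gamma^1,\dots,\gamma^{2d}$ be their gains. By \eqref{rules}, each coordinate still takes both signs among these vectors. The translates of these loops by $nL$, $n\ge0$, lie in disjoint intervals. Hence every element of the convex cone generated by the vectors $e^{-nL\kappa}\gamma^a$ is the gain of a loop supported in $[0,\infty)$.

Suppose that this cone is not $\R^d$. Then there is $\xi\ne0$ with $\xi\cdot e^{-nL\kappa}\gamma^a\ge0$ for all $n$ and $a$. Let $l$ be the first index with $\xi_l\ne0$. Multiplying by $e^{nL\kappa_l}$ and letting $n\to\infty$, we get $\xi_l\gamma^a_l\ge0$ for all $a$. This is a contradiction.
\end{proof}

\section{Construction of the feedback law}\label{s3}

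In this section $\lambda$ is admissible, and we prove statement (b). We call a feedback $F(t,u)=F(t,w,m)$ \emph{regular} if it is continuous, is locally Lipschitz in $u\in H\setminus\{0\}$ uniformly in $t$, and satisfies
\[
|F(t,u)|\le C\rho(u),\qquad F(t,\e w,\e^2m)=\e F(t,w,m)\quad(\e>0).
\]
The closed-loop system is then well posed by Lemma~\ref{wp}.

One period of our feedback consists of a linear stage, which makes $w$ small, followed by $2d$ nonlinear stages, which make $m$ small. In the linear stage, the overshoot must not depend on the required accuracy.

\begin{lemma}\label{damp}
There is $C_0>0$ such that, for every $\eta>0$, there is a continuous $K:[0,2]\to H_c$ with $K(0)=K(2)=0$ for which all solutions of $\dot y=Ay+(K(t),y)b$, $y(0)\in H_c$, satisfy
\[
\max_{[0,2]}|y|\le C_0|y(0)|,\qquad |y(2)|\le\eta|y(0)| .
\]
\end{lemma}

\begin{proof}
Let $P_N$ be the projection onto the span of $\phi_1,\dots,\phi_N$. Minimize
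\[
\int_0^1f^2dt+N^2|P_Ny(1)|^2\qquad\text{subject to }\dot y=Ay+fb .
\]
This linear-quadratic problem involves only $P_Ny$, so it is finite-dimensional. The Riccati equation gives its optimal control as a feedback $f=(K(t),y)$, with $K$ continuous on $[0,1]$. By Lemma~\ref{lin} with $g=0$, the minimum is at most $C|y(0)|^2$, with $C$ independent of $N$. Put $K=0$ on $(1,2]$. By \eqref{energy},
\[
\max_{[0,2]}|y|\le C|y(0)|,\qquad |y(2)|\le C\big(N^{-1}+e^{\beta_{N+1}}\big)|y(0)| .
\]
Fix $N$ so that the last bound is at most $\eta|y(0)|/2$. By \eqref{energy} and Gronwall's lemma, the solution operator depends continuously, in norm, on $K\in L^2(0,2;H_c)$. We may therefore replace $K$ by a nearby continuous function vanishing at $0$ and $2$, and take $C_0=C+1$.
\end{proof}

For the nonlinear stages, consider the system
\begin{equation}\label{model}
\dot W=AW+G(t,W,M)b+g,\qquad \dot M=\kappa M+q(W)+\tilde g
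\end{equation}
in $H_c\times\R^d$, where $g$ and $\tilde g$ are perturbations. Write $a^\pm=\max(\pm a,0)$. For $1\le l\le d$ and $\sigma=\pm1$, set $p_{l,\sigma}(M)=M-\sigma(\sigma M_l)^+\be_l$.

\begin{lemma}\label{stage}
For all $l,\sigma$ and all $R,\eta>0$, there are $\delta>0$ and a regular feedback $G$ on $[0,T_0]$, vanishing at $t=0$ and $t=T_0$, with the following property. Every solution of \eqref{model} with
\[
|M(0)|\le R,\qquad |W(0)|\le\delta,\qquad \sup_t\big(|g|_{V'}+|\tilde g|\big)\le\delta
\]
satisfies
\begin{equation}\label{err}
|W(T_0)|+\big|M(T_0)-e^{\kappa T_0}p_{l,\sigma}(M(0))\big|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: definition of the feedback.}
Approximate in $L^2(0,T_0)$ the loop of gain $-\sigma\be_l$ by a nonzero polynomial $f$ with $f(0)=f(T_0)=0$. Put $y=y_f$ and $\gamma(t)=\int_0^te^{-\kappa\tau}q(y(\tau))\,d\tau$. If the approximation is close enough, then
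\begin{equation}\label{approx}
R^{1/2}|y(T_0)|+R\,\big|e^{\kappa T_0}(\gamma(T_0)+\sigma\be_l)\big|\le\eta/2 .
\end{equation}
Moreover, $y(t)\ne0$ for $0<t\le T_0$. Indeed, let $r\ge0$ be the least integer with $f^{(r)}(t)\ne0$. Integration by parts gives
\[
\frac{y_n(t)}n=\int_0^te^{\mu_n(t-\tau)}f(\tau)\,d\tau\sim-f^{(r)}(t)\mu_n^{-r-1}\qquad(n\to\infty).
\]
Since $\gamma(0)=0$, we can therefore fix $\vartheta>0$ so small that
\[
D(t)=|y(t)|^2+\vartheta\,(1+\sigma\gamma_l(t))>0\qquad\text{on }[0,T_0].
\]
With $\rho^2=|W|^2+|M|$, define
\[
\ell(t,W,M)=\frac{\big(|W|^2+\vartheta\sigma e^{-\kappa_lt}M_l\big)^+}{D(t)},\qquad
G_0=f(t)\sqrt\ell,\qquad G_\delta=\frac{f(t)\,\ell}{\sqrt{\ell+\delta\rho^2}},
\]
and let $G_\delta=0$ at the origin. For $\delta>0$ the feedback $G_\delta$ is regular, and
\begin{equation}\label{Gd}
|G_\delta|\le|G_0|\le C\rho,\qquad |G_\delta-G_0|\le C\sqrt\delta\,\rho .
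\end{equation}

\textbf{Step 2: the unperturbed problem.}
Take $G=G_0$, $g=0$, $\tilde g=0$, $W(0)=0$ and $|M(0)|\le R$. Put $a=((\sigma M_l(0))^+)^{1/2}$. We claim that the only solution of \eqref{model} is
\begin{equation}\label{ideal}
W(t)=ay(t),\qquad M(t)=e^{\kappa t}\big(M(0)+a^2\gamma(t)\big).
\end{equation}
If $a>0$, then $\ell=a^2$ along this curve. The curve is thus a solution, and it is the only one because $G_0$ is locally Lipschitz near it. If $a=0$, take any solution and put $Z=|W|^2+(\sigma M_l)^+$. Then $G_0^2\le CZ$, so $\dot Z\le CZ$ by \eqref{energy}. As $Z(0)=0$, we get $W=0$, and \eqref{ideal} follows.

By \eqref{approx}, the solution \eqref{ideal} satisfies \eqref{err} with $\eta/2$ in place of $\eta$.

\textbf{Step 3: compactness.}
We show that $G=G_\delta$ has the required property when $\delta$ is small. If not, there are a sequence $\delta\to0$ and solutions $(W^\delta,M^\delta)$ which satisfy the hypotheses but not \eqref{err}. By \eqref{energy} and \eqref{Gd},
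\[
\frac d{dt}\big(|W^\delta|^2+|M^\delta|\big)\le C\big(1+|W^\delta|^2+|M^\delta|\big).
\]
Hence these solutions, and the controls $f^\delta=G_\delta(t,W^\delta,M^\delta)$, are uniformly bounded. We have $W^\delta=y_{f^\delta}+O(\delta)$ in $C^0([0,T_0];H)$. Uniformly in $\delta$, the $n$-th sine coefficient of $y_{f^\delta}$ is $O(n^{-3})$ and is Lipschitz in time. The functions $M^\delta$ are also uniformly Lipschitz. By Ascoli's theorem, a subsequence of $(W^\delta,M^\delta)$ converges in $C^0([0,T_0];H_c\times\R^d)$. By \eqref{Gd}, the limit solves the problem of Step 2. For this limit the left side of \eqref{err} is at least $\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
Let $T=2+2dT_0$, and fix $\nu>0$. Choose $R_0$, depending only on $\lambda$, such that the second equation of \eqref{model} gives $|M(2)|\le R_0$ whenever $|M(0)|\le1$, $|W|\le C_0+1$ and $|\tilde g|\le1$ on $[0,2]$. Put $L=e^{\kappa_dT_0}$ (with $L=1$ if $d=0$) and $R=L^{2d}(R_0+2d)$. Choose $\eta\in(0,1]$ with
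\begin{equation}\label{eta}
\eta^2+2dL^{2d}\eta\le e^{-2\nu T}.
\end{equation}

Number the pairs $(l,\sigma)$ by $a=1,\dots,2d$. We choose the stages backwards, starting from $\eta_{2d}=\eta$. Given $\eta_a$, Lemma~\ref{stage}, applied to the $a$-th pair with $(R,\eta_a)$, provides $G^a$ and $\delta_a$. We then put $\eta_{a-1}=\min(\eta,\delta_a)$. Finally, let $K$ be given by Lemma~\ref{damp} for $\eta_0/2$.

Let $F$ equal $(K(t),w)$ on $[0,2]$, and then $G^1,\dots,G^{2d}$, translated in time, on consecutive intervals of length $T_0$. Extend $F$ periodically. Each piece vanishes at the ends of its interval, so $F$ is regular.

Let $u$ be a closed-loop solution with $0<\e=\rho(u(0))\le1$. Put $W=w/\e$ and $M=m/\e^2$. By Lemma~\ref{wp}, $(W,M)$ is bounded on $[0,T]$ by a constant depending only on $F$. It solves \eqref{model} with $G=F$ and
\[
g=\e PB(W+\e EM)=O(\e),\qquad \tilde g=q(W+\e EM)-q(W)=O(\e).
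\]
Let $\e$ be small. On $[0,2]$, $W$ differs by $O(\e)$ from the solution in Lemma~\ref{damp} with the same initial value. Hence $|W(2)|\le\eta_0$ and $|M(2)|\le R_0$.

We have $|p_{l,\sigma}(M)|\le|M|$. By induction, $|W|\le\delta_a$ and $|M|\le R$ at the start of the $a$-th nonlinear stage, so Lemma~\ref{stage} applies to every stage. The maps $p_{l,\sigma}$ are $1$-Lipschitz and commute with $e^{\kappa T_0}$, and the composition of all of them is zero. Therefore $|W(T)|\le\eta$ and $|M(T)|\le2dL^{2d}\eta$. By \eqref{eta},
\[
\rho(u(T))\le e^{-\nu T}\rho(u(0))
\]
whenever $\rho(u(0))$ is small. We iterate this inequality over whole periods and use Lemma~\ref{wp} on the incomplete ones. This gives $\rho(u(t))\le Ce^{-\nu(t-t_0)}\rho(u(t_0))$ for small $u(t_0)$. Returning to the original variables, we obtain (b).
\end{proof}

\section{Null controllability}\label{s4}

We first construct a graph of null controllable states. Then we use the loops to reach it.

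\begin{lemma}\label{graph}
There is a continuous map $\Theta$ from a neighbourhood of $0$ in $H_c$ to $\R^d$, with $|\Theta(w^0)|\le C|w^0|^2$, such that the state $(w^0,\Theta(w^0))$ of \eqref{abs} can be steered to $0$ in time $1$ with $|f|_{L^2}+\max|u|\le C|w^0|$.
\end{lemma}

\begin{proof}
With the notation of Appendix~\ref{appB}, let $Y$ be the Banach space of all $u\in C^0([0,1];H)$ such that $|u|_Y=\sup_p\varpi_p^{-1}\max_{I_p}|u|$ is finite. For $u\in Y$, let $(w,f)$ be given by Lemma~\ref{lin} with data $w^0$ and $g=PB(u)$. Put
\[
m(t)=-\int_t^1e^{\kappa(t-\tau)}q(u(\tau))\,d\tau,\qquad \mathcal T u=w+Em .
\]
By \eqref{bil} and the linearity in Lemma~\ref{lin},
\[
|\mathcal Tu|_Y\le C(|w^0|+|u|_Y^2),\qquad
|\mathcal Tu-\mathcal T\tilde u|_Y\le C(|u|_Y+|\tilde u|_Y)|u-\tilde u|_Y .
\]
For small $w^0$, the map $\mathcal T$ is a uniform contraction of a small ball of $Y$. Its fixed point depends continuously on $w^0$, satisfies $|u|_Y\le C|w^0|$, solves \eqref{split} and vanishes at $t=1$. The bound on $f$ follows from Lemma~\ref{lin}. Set $\Theta(w^0)=m(0)$.
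\end{proof}

\begin{proof}[Proof that (a) implies (c)]
By Proposition~\ref{loops} and \eqref{rules}, there are loops $\tilde f_l^\pm$ of gains $\pm\be_l$, supported in disjoint subintervals of some $(1,T_1)$. Let $u^0=(w^0,m^0)$, with $\e=\rho(u^0)>0$ small. Let $f^0$ be the control of Lemma~\ref{lin} for $w^0$ and $g=0$, extended by zero. For $\zeta\in\R^d$ put
\[
f_\zeta=f^0+\sum_{l=1}^d\Big(\sqrt{\zeta_l^+}\,\tilde f_l^++\sqrt{\zeta_l^-}\,\tilde f_l^-\Big).
\]
The solution of $\dot y=Ay+f_\zeta b$, $y(0)=w^0$, satisfies
\[
y(T_1)=0,\qquad \int_0^{T_1}e^{-\kappa t}q(y)\,dt=\gamma^0+\zeta,
\]
where $\gamma^0=O(\e^2)$ is the contribution of $[0,1]$ and does not depend on $\zeta$.

Let $\zeta^0=-m^0-\gamma^0$ and $|\zeta-\zeta^0|\le\e^2$. Then $|f_\zeta|_{L^2}\le C\e$. By \eqref{energy2}, the solution of \eqref{abs} with data $u^0$ and control $f_\zeta$ satisfies $|u|\le C\e$ on $[0,T_1]$. The difference $u-y$ has initial value $Em^0$ and source $B(u)$, so $|u-y|\le C\e^2$. Consequently $|w(T_1)|\le C\e^2$ and
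\[
e^{-\kappa T_1}\big(m(T_1)-\Theta(w(T_1))\big)=\zeta-\zeta^0+O(\e^3).
\]
The left side is continuous in $\zeta$. For small $\e$, Brouwer's theorem gives a $\zeta$ in the ball $|\zeta-\zeta^0|\le\e^2$ at which it vanishes. Lemma~\ref{graph}, applied on $[T_1,T_1+1]$, completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{th2} and \ref{th1}}\label{s5}

Fix $(j,k)$ and let $\Lambda_0=j^2+k^2$. In this section $\mu_n$ and $\Phi_s$ refer to $\Lambda_0$. We write $\kappa=j^2k^2$, $\psi$, $Q$ and $S$ for the objects attached to the pair $(j,k)$. Laplace transforms are taken over $(0,\infty)$, at $s=\kappa/2+i\omega$.

\begin{proposition}\label{key}
Let $u$ solve \eqref{abs} on $[0,\infty)$ with coefficient $\Lambda=\Lambda_0+\eta$, and assume that $\e=\sup_t|u(t)|<\infty$. Put
\[
X^2=\int_0^\infty e^{-\kappa t}|xu(t)|^2dt=\frac1{2\pi}\int_\R|x\hat u|^2d\omega,\qquad
Z=|u(0)|+(\e+|\eta|)X .
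\]
Then, with $C$ depending only on $(j,k)$,
\begin{gather}
(u(0),\psi)\le C(|\eta|X+X^2),\label{k1}\\
(u(0),\psi)+\frac1{4\pi}\int_\R S(\omega)|x\hat u|^2d\omega\le C\big(|\eta|X+XZ+Z^2\big).\label{k2}
\end{gather}
\end{proposition}

\begin{proof}
We have
\[
\frac d{dt}(u,\psi)=\kappa(u,\psi)-\eta(u,\psi'')+\frac12\int_0^\pi u^2\psi'\,dx .
\]
Multiply by $e^{-\kappa t}$ and integrate. Since $u$ is bounded and $|\psi''(x)|\le Cx$, we get
\begin{equation}\label{J}
(u(0),\psi)+\frac J2\le C|\eta|X,\qquad J=\int_0^\infty e^{-\kappa t}\int_0^\pi u^2\psi'\,dx\,dt .
\end{equation}
As $|\psi'(x)|\le Cx^2$, this proves \eqref{k1}.

Next we absorb part of the nonlinearity into the control. By \eqref{modes},
\[
\dot u_n=\mu_nu_n+n\Big(f+\frac{|u|^2}\pi\Big)+r_n,\qquad
r_n=\frac n\pi\int_0^\pi u^2(\cos nx-1)\,dx+\eta n^2u_n .
\]
Both $|\cos nx-1|$ and $|\sin nx|$ are at most $nx$. Hence
\begin{equation}\label{rn}
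|r_n(t)|\le Cn^3(\e+|\eta|)\,|xu(t)| .
\end{equation}
The control does not appear in the equation for $u_n-nu_1$, and all terms of that equation are bounded in time. Its Laplace transform shows that
\[
(s-\mu_n)\hat u_n-u_n(0)-\hat r_n=n\,a(s),
\]
with $a(s)$ independent of $n$. In other words,
\[
\hat u=a(s)\Phi_s+z,\qquad z=\sum_{n\ge1}\frac{u_n(0)+\hat r_n}{s-\mu_n}\sin nx .
\]
By \eqref{res}, \eqref{rn} and Plancherel's theorem,
\[
\int_\R|z|^2d\omega\le C|u(0)|^2+C(\e+|\eta|)^2X^2\sum_{n\ge1}\frac{n^6}{n^8}\le CZ^2 .
\]
For each $\omega$, the Hermitian form $\varphi\mapsto\int_0^\pi|\varphi(x)|^2(\psi'(x)-S(\omega)x^2)\,dx$ vanishes at $\hat u-z=a(s)\Phi_s$, by the definition of $S$. Its weight is bounded by $Cx^2$, uniformly in $\omega$. Its value at $\hat u$ is therefore at most $C(|x\hat u||z|+|z|^2)$ in modulus. Integrating in $\omega$, we obtain
\[
\Big|J-\frac1{2\pi}\int_\R S(\omega)|x\hat u|^2d\omega\Big|\le C(XZ+Z^2).
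\]
Together with \eqref{J}, this gives \eqref{k2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The rescaling changes only the constants, so we assume $u(0)=\delta\psi$. Then $(u(0),\psi)=\delta|\psi|^2$, $\delta\le C\e$ and $X\le C\e$.

For (iii), Lemma~\ref{high} and $Q>0$ give $\inf S>0$. Hence
\begin{equation}\label{coer}
\int_\R S(\omega)|x\hat u|^2d\omega\ge cX^2 .
\end{equation}
If $\e+|\eta|$ is small, \eqref{k2}, \eqref{coer} and Young's inequality give $\delta\le C(\delta^2+\eta^2)$. Since $\delta$ is small, $\delta\le C\eta^2$.

For (ii), we have $S\ge0$ and $\eta=0$. Then \eqref{k2} gives $\delta\le C(\e\delta+\e^3)$, so $\delta\le C\e^3$ when $\e$ is small.

For (i), the bound $\delta\le C\e^2$ follows from \eqref{k1}. Suppose that $u(T)=0$. Replacing the control by zero after $T$, we may assume that $u=0$ on $[T,\infty)$. The Cauchy--Schwarz inequality then gives $|x\hat u|^2\le TX^2$ for all $\omega$. By Lemma~\ref{high}, $S\ge c-C\mathbf 1_{[-R,R]}$ for some $c,C,R>0$. Thus \eqref{coer} holds if $T\le T_*$ and $T_*$ is small. As in (iii), with $\eta=0$, this forces $\delta\le0$, a contradiction.
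\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Sections~\ref{s3} and~\ref{s4}, (a) implies (b) and (c). Each of these implies (d) with $\theta=1/2$. Suppose that (d) holds and (a) fails. Then $Q_{jk}\ge0$ for some $(j,k)\in\cR(\lambda)$. Theorem~\ref{th2}(ii) gives $\delta\le C\delta^{3\theta}$ for all small $\delta>0$, which is impossible since $3\theta>1$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{s6}

Given $(j,k)$, put, for $n\in\Z$,
\[
\Delta_n=(n^2-j^2)(n^2-k^2)-\tfrac12j^2k^2,\qquad a_n=\frac n{\Delta_n+i\omega}.
\]
The series in \eqref{Q} equals $\frac1{2i}\sum_{n\in\Z}a_ne^{inx}$. Therefore
\begin{equation}\label{Sig}
Q_{jk}(\omega)=\frac\pi4(\Sigma_j-\Sigma_k),\qquad \Sigma_r=\sum_{n\in\Z}a_n\overline{a_{n+r}} .
\end{equation}

\medskip\noindent\textbf{Step 1: the pairs $(1,k)$.}
Let $D=k^2-1$. Put $p_1(n)=n^2+n-D$ and $p_k(n)=n^2+kn+D$. The polynomial $p_1$ has no integer zero, because $(k-1)k<D<k(k+1)$, and $p_k\ge\frac34k^2-1>0$. For $r\in\{1,k\}$, direct expansion gives $\Delta_n+\Delta_{n+r}=2n(n+r)p_r(n)$. Hence
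\[
a_n\overline{a_{n+r}}=\frac1{2p_r(n)}\Big(\frac1{\Delta_n+i\omega}+\frac1{\Delta_{n+r}-i\omega}\Big).
\]
Sum over $n$. In the second term substitute $-n-r$ for $n$, which leaves $p_r(n)$ unchanged. After averaging over $\pm n$, we find
\begin{equation}\label{series}
Q_{1k}(\omega)=\frac\pi4\sum_{n\in\Z}\frac{c_n\Delta_n}{\Delta_n^2+\omega^2},\qquad
c_n=\frac{n^2-D}{(n^2-D)^2-n^2}-\frac{n^2+D}{(n^2+D)^2-k^2n^2}.
\end{equation}
The second fraction in $c_n$ is always positive, since its denominator is $p_k(n)p_k(-n)$.

If $1\le n\le k$, then $\Delta_n<0$. For $n<k$ we have $D-n^2\ge2k-2>n$, so the first fraction is negative. For $n=k$ it equals $-1/D$. Thus $c_n<0$, and $c_k<-1/D$.

If $n>k$, then $\Delta_n>0$ and $n^2-D\ge2n$. The first fraction is larger than $1/(n^2-D)$. The second is smaller than $1/(n^2-D)$, because $k^2n^2<2D(n^2+D)$. Thus $c_n>0$.

So every term of \eqref{series} with $n\ne0$ is positive. Finally, $c_0=-2/D$ and $\Delta_0=-\Delta_{k}=k^2/2$. The three terms $n=0,\pm k$ therefore add up to $(c_0-2c_k)\Delta_0/(\Delta_0^2+\omega^2)>0$. Hence $Q_{1k}>0$, and (i) follows from Theorem~\ref{th2}.

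\medskip\noindent\textbf{Step 2: the pair $(2,3)$.}
At $\omega=0$ we have $a_1=\frac16$, $a_2=-\frac19$, $a_3=-\frac16$ and $a_4=\frac2{33}$. The sequence $(a_n)_{n\ge4}$ is positive and decreasing. By \eqref{Sig},
\[
\frac4\pi Q_{23}(0)=-a_1^2+2a_1a_2+2\sum_{n\ge1}a_n(a_{n+2}-a_{n+3}).
\]
The term $2a_1a_2$ and the terms with $n\le3$ are negative. The terms with $n\ge4$ contribute at most $2a_4a_6<2a_4^2<a_1^2$. Hence $Q_{23}(0)<0$. Since $\cR(13\pi^2)=\{(2,3)\}$, the value $13\pi^2$ is admissible.

\medskip\noindent\textbf{Step 3: the pairs $(h,2h)$.}
Let
\[
\xi_1=\Big(\frac{5-\sqrt{17}}2\Big)^{1/2}=0.6621\ldots,\qquad
\xi_2=\Big(\frac{5+\sqrt{17}}2\Big)^{1/2}=2.1357\ldots
\]
Then $\Delta_n=(n^2-h^2\xi_1^2)(n^2-h^2\xi_2^2)$. By \eqref{closed}, at $\omega=0$ the series in \eqref{Q} is a nonzero real multiple of
\[
\frac{\sin h\xi_1(\pi-x)}{\sin h\xi_1\pi}-\frac{\sin h\xi_2(\pi-x)}{\sin h\xi_2\pi}.
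\]
Expand the square of this function into cosines, and use
\[
\int_0^\pi\cos\big(h\xi(\pi-x)\big)(\cos hx-\cos2hx)\,dx=\frac{U(\xi)\sin h\xi\pi}h,\qquad
U(\xi)=\frac{\xi}{\xi^2-1}-\frac\xi{\xi^2-4}.
\]
It follows that $Q_{h,2h}(0)$ is a positive multiple of
\begin{equation}\label{cot}
A_1\cot(\pi h\xi_1)+A_2\cot(\pi h\xi_2),
\end{equation}
where
\begin{align*}
A_1&=U(\xi_2+\xi_1)-U(\xi_2-\xi_1)-U(2\xi_1)=-4.73\ldots,\\
A_2&=U(\xi_2+\xi_1)+U(\xi_2-\xi_1)-U(2\xi_2)=1.79\ldots
\end{align*}

Take $h=2$. Since $1<2\xi_1<\frac43$ and $\frac{17}4<2\xi_2<\frac92$, the number \eqref{cot} is less than $A_1/\sqrt3+A_2<0$. As $\cR(20\pi^2)=\{(2,4)\}$, the value $20\pi^2$ is admissible.

Now let $h\equiv3\pmod4$ be prime. If $j^2+k^2=5h^2$, then $h$ divides $j$ and $k$, because $-1$ is not a square modulo $h$. Thus $\cR(5h^2\pi^2)=\{(h,2h)\}$, and $5h^2\pi^2$ is admissible whenever \eqref{cot} is negative.

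For integers $(n_1,n_2)\ne(0,0)$, the number $n_1\xi_1+n_2\xi_2$ is irrational, since its square is
\[
\tfrac52(n_1^2+n_2^2)+\tfrac12(n_2^2-n_1^2)\sqrt{17}+2n_1n_2\sqrt2 .
\]
Vinogradov's theorem (see \cite[Chapter 21]{IK}) states that, for irrational $\alpha$, the sum of $e^{2\pi i\alpha h}$ over the primes $h\le N$ is $o(N/\log N)$. Applying it to $\alpha+a/4$, $0\le a\le3$, gives the same bound for the sum over the primes $h\equiv3\pmod4$. These primes have density $1/2$ among all primes. By Weyl's criterion, $(h\xi_1,h\xi_2)$ is equidistributed in $(\R/\Z)^2$ along them.

The function $A_1\cot\pi t_1+A_2\cot\pi t_2$ is odd on $(\R/\Z)^2$, and its zeros and singularities form a closed null set. It is therefore negative on an open set of measure $1/2$ with null boundary. Hence \eqref{cot} is negative for a set of these primes of relative density $1/2$. This proves (ii). \qed

\appendix
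\section{Well-posedness of the open-loop and closed-loop systems}\label{appA}

For $y(t_0)\in H$ and $g\in L^2_{\rm loc}([t_0,\infty);V')$, the standard variational theory gives a unique solution of $\dot y=Ay+g$ which is continuous in $H$ and locally square integrable in $V$. It satisfies
\begin{equation}\label{energy}
\frac d{dt}|y|^2\le C\big(|y|^2+|g|_{V'}^2\big).
\end{equation}
Since $V\subset W^{1,\infty}(0,\pi)$, we have
\begin{equation}\label{bil}
|B(u)-B(\tilde u)|_{V'}\le C(|u|+|\tilde u|)|u-\tilde u| .
\end{equation}
A contraction argument in $C^0([t_0,t_0+\tau];H)$ thus gives local existence and uniqueness for \eqref{abs}, with continuous dependence on $f\in L^2$. The same argument applies to a locally Lipschitz feedback. As $\langle B(u),u\rangle=0$ for $u\in V$, every solution of \eqref{abs} satisfies
\begin{equation}\label{energy2}
\frac d{dt}|u|^2\le C\big(|u|^2+f^2\big).
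\end{equation}
In particular, open-loop solutions are global.

\begin{lemma}\label{wp}
Let $F$ be a regular feedback on $\R\times H$. For every $t_0$ and every $u(t_0)\in H$, equation \eqref{abs} with $f=F(t,u)$ has a unique solution on $[t_0,\infty)$. If $\rho(u(t_0))\le1$, then $\rho(u(t))\le Ce^{C(t-t_0)}\rho(u(t_0))$.
\end{lemma}

\begin{proof}
By \eqref{energy2} and \eqref{split}, the quantity $Z=|u|^2+|m|$ satisfies $\dot Z\le CZ$ along every solution. This gives the estimate. It also shows that a solution which reaches $0$ stays there. Away from $0$ the feedback is locally Lipschitz, so solutions exist locally and are unique.

Suppose that a maximal solution in $H\setminus\{0\}$ has a finite lifespan. It is bounded in $H$, so $F(t,u)b+B(u)$ is bounded in $V'$. By the linear theory, $u$ has a limit in $H$ at the final time. By maximality this limit is $0$, and we continue the solution by $0$.
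\end{proof}

\section{On the null controllability of the linear system in $H_c$}\label{appB}

The following lemma combines the iteration of Lebeau and Robbiano \cite{LR} with the source term method of Liu, Takahashi and Tucsnak \cite{LTT}. Put $t_p=1-1/p$ and $I_p=[t_p,t_{p+1}]$ for $p\ge1$, and $\varpi_p=e^{-p^3}$ for $p\ge0$.

\begin{lemma}\label{lin}
Let $w^0\in H_c$. Let $g\in L^2(0,1;V')$ satisfy $Pg=g$ and $|g|_*:=\sup_p\varpi_p^{-2}|g|_{L^2(I_p;V')}<\infty$. There is $f\in L^2(0,1)$, depending linearly on $(w^0,g)$, such that the solution of $\dot w=Aw+fb+g$, $w(0)=w^0$, satisfies
\[
\max_{I_p}|w|+|f|_{L^2(I_p)}\le C\varpi_p\big(|w^0|+|g|_*\big)\qquad\text{for all }p\ge1 .
\]
In particular, $w(1)=0$.
\end{lemma}

\begin{proof}
Let $N\ge1$ and $0<\tau\le1$. By convolving $N+1$ bump functions of width $\tau/(N+1)$, we obtain $\chi\in C_c^\infty(0,\tau)$ with $\int\chi=1$ and $|\chi^{(r)}|_{L^\infty}\le(CN/\tau)^{r+1}$ for $r\le N$. For $n\le N$ put
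\[
\chi_n(t)=e^{\beta_nt}\prod_{n'\le N,\ n'\ne n}\Big(1+\frac{\partial_t}{\beta_n-\beta_{n'}}\Big)\chi(t).
\]
Integration by parts gives $\int_0^\tau e^{-\beta_{n'}t}\chi_n\,dt=\delta_{nn'}$ for $n,n'\le N$. By \eqref{basis}, $|\chi_n|_{L^\infty}\le(CN/\tau)^N$. For $z\in H_c$, the control
\[
f=-\sum_{n\le N}\frac{(z,\phi_n)}{\langle b,\phi_n\rangle}\chi_n
\]
therefore cancels, at time $\tau$, the first $N$ coordinates of the solution of $\dot y=Ay+fb$, $y(0)=z$.

On the first half of $I_p$ use this control, translated in time, with $z=w(t_p)$, $N=p^2$ and $\tau=1/(2p(p+1))$. On the second half take $f=0$. Note that $e^{\beta_{N+1}\tau}\le Ce^{-cp^6}$. With $K_p=\exp(Cp^2\log(p+1))$, estimate \eqref{energy} gives
\begin{align*}
\max_{I_p}|w|+|f|_{L^2(I_p)}&\le K_p|w(t_p)|+C\varpi_p^2|g|_*,\\
|w(t_{p+1})|&\le K_pe^{-cp^6}|w(t_p)|+C\varpi_p^2|g|_* .
\end{align*}
Since $K_pe^{-cp^6}(\varpi_{p-1}/\varpi_p)^2\to0$, the second inequality yields $|w(t_p)|\le C\varpi_{p-1}^2(|w^0|+|g|_*)$. The lemma then follows from the first inequality, because $K_p\varpi_{p-1}^2\le C\varpi_p$.
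\end{proof}

\end{document}
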